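\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\mathbb{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ch}{\mathit{Chase}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}}

\title{One Element at a Time -- a Short Proof that\\
Sticky Datalog$^\exists$ is Finitely Controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gogacz and Marcinkowski that Sticky Datalog$^\exists$, and with it Joinless Logic, is finitely controllable for unions of conjunctive queries. We interpret the Skolem functions in a finite algebra, and lift a match of a query from the resulting finite model to the chase, one element at a time. The argument applies directly to the given sticky theory, and the query is never rewritten or normalized.
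\end{abstract}

\section{Introduction}

A database $\dd$ and a finite set $\TT$ of tuple generating dependencies (TGDs, or Datalog$^\exists$ rules) entail a query if the query holds in all their models. For a union of conjunctive queries (UCQ) it is enough to look at one model, $\Ch(\TT,\dd)$. This model is usually infinite, while real databases are finite. So one wants to know when the finite models alone give the same answers. We consider this question for two logics.

\topic{Joinless Logic} consists of the theories in which no rule has a repeated variable in its body.

\topic{Sticky Datalog$^\exists$}, due to Cal\`i, Gottlob and Pieris \cite{CGP10}, permits joins as long as the joined value is never forgotten. We use the formulation from \cite{GM17}. Suppose that some argument positions of the predicates are declared \emph{immortal}. Call a variable of a rule \emph{pinned} if, in the body of the rule, it occurs more than once or occurs in an immortal position. A theory is \emph{sticky} if the immortal positions can be chosen so that:
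\begin{center}
\emph{each pinned variable of a rule occurs in an immortal position of its head.}
\end{center}
A joinless theory is sticky, with no immortal positions at all.

\topic{Finite Controllability (FC).} A theory $\TT$ is FC if, whenever $\dd$ is a finite database and a UCQ $\Psi$ is false in $\Ch(\TT,\dd)$, the query $\Psi$ is also false in some finite model of $\TT$ and $\dd$. A logic is FC if all its theories are.

\topic{Previous works.} Johnson and Klug \cite{JK84} left open whether inclusion dependencies are FC. Rosati \cite{R11} proved that they are, and B\'ar\'any, Gottlob and Otto \cite{BGO14} extended this to the guarded fragment. For sticky theories the question was asked in \cite{CGP10} and answered by Gogacz and Marcinkowski \cite{GM17}.

Their proof has two stages. The sticky case is reduced to the joinless one by induction on arity, with the help of UCQ rewriting. A joinless theory is then normalized in several steps, its predicates are annotated with ``family patterns'', and finite quotients of its chase are formed. A query true in all the quotients is brought to a normal form by repeated unification, and this normal form is lifted to the chase.

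We know of no other proof. Amendola, Leone and Manna \cite{ALM17} treat sticky-join and shy theories by reduction to the results of \cite{GM17}; we do not revisit such reductions. The more general BDD/FC conjecture \cite{GM13}, that all UCQ-rewritable theories are FC, is reported as open in \cite{OT26}; see \cite{LOT25} for recent progress.

\topic{Our contribution.} We give a new proof of both theorems of \cite{GM17}:

\begin{theorem}[Gogacz and Marcinkowski]\label{main}
Sticky Datalog$^\exists$ is FC. In particular, Joinless Logic is FC.
\end{theorem}

It is proved in the following form.

\begin{theorem}\label{uniform}
Let $\TT$ be a sticky theory, $\dd$ a finite database, and $C$ a finite nonempty set of constants including those of $\TT$ and $\dd$. For each $n\geq 1$ there is a finite model $M$ of $\TT$ and $\dd$ such that every conjunctive query with at most $n$ variables and with constants from $C$ which is true in $M$ is true in $\Ch(\TT,\dd)$.
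\end{theorem}

Theorem \ref{main} follows at once: given $\Psi$, put its constants into $C$, and let $n$ bound the number of variables in each of its disjuncts.

The proof is short because of its induction hypothesis, which does not mention queries. It says that every small set $S$ of elements of the finite model can be mapped to the chase so that facts are preserved, where \emph{entries outside $S$ are ignored} and \emph{only facts with all their immortal entries in $S$ count}. By stickiness, this survives each rule application that does not create an element of $S$. The applications that do create one are handled by induction on the size of $S$. This single induction replaces the reduction to Joinless Logic, the rewritability theorem, the normalization of the theory, the family patterns and the normal form of queries.

\topic{Outline of the paper.} Section \ref{prelim} fixes the notation. In Section \ref{scheme} we derive Theorem \ref{uniform} from two lemmas. Section \ref{aside} says which ideas are borrowed. The two lemmas are proved in Sections \ref{algebras}--\ref{lifting}.

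\section{Preliminaries}\label{prelim}

An \emph{atom} is a predicate applied to variables and constants. A \emph{fact} is a predicate applied to elements, called its \emph{entries}. We view a structure as a set of facts over a domain, in which constants denote themselves. A \emph{database} is a finite set of facts over constants. For a valuation $v$ of variables and a conjunction of atoms $\phi$ we write $v(\phi)$ for the resulting set of facts. Queries are Boolean: a conjunctive query $\phi$ is true in $M$ if $v(\phi)\subseteq M$ for some $v$.

As in \cite{GM17}, a \emph{theory} is a finite set of rules of the forms
$$\phi\Rightarrow H \qquad\text{and}\qquad \phi\Rightarrow\exists z\; H,$$
called \emph{Datalog} and \emph{existential} rules. The body $\phi$ is a possibly empty conjunction of atoms and the head $H$ is an atom. The variable $z$ does not occur in $\phi$, and all other variables of $H$ do. Constants and repeated variables are allowed on both sides. For an existential rule $\rho$, the tuple $\bar y_\rho$ lists the variables of $H$ other than $z$.

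The structure $\Ch(\TT,\dd)$ is built from $\dd$ by exhaustively applying the rules, with fresh elements as witnesses. It is a model of $\TT$ and $\dd$, and it satisfies a UCQ if and only if all such models do. The proof of Theorem \ref{uniform} only uses that it is a model.

\topic{A remark about larger heads.} The format above costs no generality. Consider a rule $\phi\Rightarrow\exists z_1\ldots z_m\,(H_1\wedge\ldots\wedge H_p)$ in which each pinned variable occurs in an immortal position of every $H_i$. Let $\bar y$ list the variables shared by the body and the head. Using new predicates $P_0,\ldots,P_m$, replace the rule by
\begin{gather*}
\phi\Rightarrow P_0(\bar y),\qquad
P_m(\bar y,z_1,\ldots,z_m)\Rightarrow H_i \quad (1\leq i\leq p),\\
P_{j-1}(\bar y,z_1,\ldots,z_{j-1})\Rightarrow\exists z_j\;P_j(\bar y,z_1,\ldots,z_j)\quad(1\leq j\leq m).
\end{gather*}
The new rules are sticky if, in each $P_j$, exactly the positions of the pinned variables of the old rule are immortal. They imply the old rule, and each model of the old rule expands to a model of them: read $P_j$ as $\exists z_{j+1}\ldots z_m\bigwedge_i H_i$. So FC carries over.

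\medskip
From now on $\TT$, its immortal positions, $\dd$, $C$ and $n$ are fixed as in Theorem \ref{uniform}, and a \emph{constant} is an element of $C$. We write $\Ch$ for $\Ch(\TT,\dd)$, with any missing constants added as isolated elements. We also fix $r\geq 2$ bounding the lengths of all the tuples $\bar y_\rho$.

\section{General scheme of the proof}\label{scheme}

To get a finite model it is enough to draw the witnesses from a finite set.

\begin{definition}\label{algebra}
An \emph{algebra} is a finite set $A\supseteq C$ with a function $f_\rho:A^{|\bar y_\rho|}\to A\setminus C$ for each existential rule $\rho$. Whenever $a=f_\rho(\bar b)$, each member of $\bar b$ is called a \emph{parent} of $a$. The algebra is \emph{$n$-acyclic} if the parent relation has no directed cycle of length at most $n$ (loops included).

An \emph{$A$-valuation} of a rule $\rho$ is a map $v:\Var(\rho)\to A$ which, if $\rho$ is existential, satisfies $v(z)=f_\rho(v(\bar y_\rho))$. Let $M(A)$ be the least set of facts containing $\dd$ such that $v(\phi)\subseteq M(A)$ implies $v(H)\in M(A)$, for each rule, with body $\phi$ and head $H$, and each $A$-valuation $v$ of this rule.
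\end{definition}

Each valuation of a body in $A$ extends to an $A$-valuation of the rule. So $M(A)$, with domain $A$, is a finite model of $\TT$ and $\dd$. The next definition is our induction hypothesis.

\begin{definition}\label{liftable}
Let $C\subseteq S\subseteq A$, and let $h:S\to\Ch$ be the identity on $C$.
\begin{itemize}
\item A fact over $A$ is \emph{anchored in $S$} if all its entries in immortal positions belong to $S$.
\item An \emph{$h$-copy} of a fact $R(a_1,\ldots,a_m)$ is a fact $R(d_1,\ldots,d_m)\in\Ch$ such that $d_i=h(a_i)$ whenever $a_i\in S$.
\item The map $h$ is a \emph{lifting} of $S$ if every fact of $M(A)$ anchored in $S$ has an $h$-copy.
\end{itemize}
The algebra $A$ is \emph{$k$-liftable} if every $S$ with $C\subseteq S\subseteq A$ and $|S\setminus C|\leq k$ has a lifting.
\end{definition}

Note that nothing is required of $d_i$ when $a_i\notin S$, not even that $d_i=d_j$ when $a_i=a_j$. Nor does $h$ have to be injective.

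\begin{lemma}[Coloring Lemma]\label{coloring}
There exists an $n$-acyclic algebra.
\end{lemma}

\begin{lemma}[Lifting Lemma]\label{liftinglemma}
\leavevmode
\begin{enumerate}
\item[(i)] Every algebra is $0$-liftable.
\item[(ii)] Let $k<n$. If there is an $n$-acyclic $k$-liftable algebra, then there is an $n$-acyclic $(k+1)$-liftable algebra.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{uniform}, assuming the two lemmas]
By induction on $k$ we get an $n$-liftable algebra $A$. Put $M=M(A)$. Let $\psi$ be a conjunctive query as in the theorem, with $v(\psi)\subseteq M$. The set $S=C\cup v(\Var(\psi))$ has a lifting $h$. Each fact of $v(\psi)$ has all its entries in $S$. So it is anchored in $S$, and its $h$-copy is simply its image under $h$. Hence $h(v(\psi))\subseteq\Ch$.
\end{proof}

\section{Aside: what is borrowed}\label{aside}

Running the Skolemized rules over a finite set of truncated terms is the method of \cite{R11} and \cite{BGO14}, and our models are of this kind. The models of \cite{GM17} are quotients of the chase instead. A quotient can violate a rule with a join, which is why that paper passes through Joinless Logic.

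Three ingredients are adapted from \cite{GM17}, together with the language of parents and births. Short cycles are excluded by giving each element a color that its recent ancestors do not have. One level of depth is traded for agreement between parents, which is the idea of their Second Little Trick. And older elements are lifted before younger ones, as in their Lifting Lemma. Behind Lemma \ref{gluing} below stands the observation, basic to \cite{CGP10}, that reading a sticky rule backwards creates no join on a new variable.

What we add is Definition \ref{liftable} and the induction of Section \ref{lifting}, in which an element and a level of depth are removed in the same step. As a result, no record of unifications has to be kept.

\section{The finite algebras}\label{algebras}

\subsection{Colors}

\begin{proof}[Proof of Lemma \ref{coloring}]
Take the colors $1,\ldots,r^{n+1}$. Besides the constants, let $A$ contain all tuples $a=(a^0,\ldots,a^n)$ of sets of colors such that
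$$|a^0|=1,\qquad\text{and}\qquad |a^i|\leq r^i,\quad a^0\cap a^i=\emptyset\quad\text{for } 1\leq i\leq n.$$
Think of $a^i$ as the colors of the ancestors of $a$ from $i$ generations ago. For a constant $c$ put $c^i=\emptyset$ for all $i$. Define $f_\rho(b_1,\ldots,b_m)$ as the tuple $a$ in which
$$a^{i+1}=b_1^i\cup\ldots\cup b_m^i\qquad(0\leq i<n),$$
and $a^0$ consists of the least color outside $a^1\cup\ldots\cup a^n$. The size bounds hold because $m\leq r$, and a free color exists because $r+\ldots+r^n<r^{n+1}$.

If $b$ is a parent of $a$, then $b^i\subseteq a^{i+1}$ for all $i<n$. So a cycle of length $\ell\leq n$ through $a$ gives $a^0\subseteq a^\ell$. This is impossible, since $a$ has a parent and thus is not a constant.
\end{proof}

\subsection{Remembering one more generation}

An element of $A$ may be equal to $f_\rho(\bar b)$ for many $\rho$ and $\bar b$. We split it accordingly.

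\begin{definition}
The \emph{refinement} $A'$ of an algebra $A$ consists of the constants and of the formal pairs $\langle\rho,\bar b\rangle$, where $\rho$ is an existential rule and $\bar b\in A^{|\bar y_\rho|}$. The \emph{projection} $\pi:A'\to A$ and the functions $f'_\rho$ of $A'$ are given by
$$\pi(c)=c\ \text{ for } c\in C,\qquad
\pi(\langle\rho,\bar b\rangle)=f_\rho(\bar b),\qquad
f'_\rho(\bar e)=\langle\rho,\pi(\bar e)\rangle .$$
\end{definition}

\begin{lemma}\label{refinement}
\leavevmode
\begin{enumerate}
\item[(i)] If $f'_\rho(\bar e)=f'_\sigma(\bar d)$, then $\rho=\sigma$ and $\pi(\bar e)=\pi(\bar d)$.
\item[(ii)] $\pi$ maps facts of $M(A')$ to facts of $M(A)$.
\item[(iii)] If $A$ is $n$-acyclic, then so is $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) is immediate from the definition, and so is the identity $\pi(f'_\rho(\bar e))=f_\rho(\pi(\bar e))$. By this identity, if $v$ is an $A'$-valuation of a rule then $\pi\circ v$ is an $A$-valuation of it. As $\pi$ fixes $\dd$, claim (ii) follows by induction on derivations. By the same identity, $\pi$ preserves the parent relation, which gives (iii).
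\end{proof}

\noindent\textbf{A remark about size.} The algebra used for Theorem \ref{uniform} will be the algebra of colors, refined $n$ times. If $\TT$ has $t$ rules, then $|A'|\leq(t+1)|A|^r$, and so $(t+1)|A'|\leq((t+1)|A|)^r$. Thus the model has at most
$$\Big((t+1)\big(|C|+2^{(n+1)r^{n+1}}\big)\Big)^{r^n}$$
elements. For a fixed theory and query this is polynomial in the size of the database.

\section{Only births matter}\label{births}

In this section $A$ is any algebra, $C\subseteq S\subseteq A$, and $h:S\to\Ch$ is the identity on $C$. We first observe that copies of the facts of a rule body, chosen independently, fit together.

\begin{lemma}[Gluing Lemma]\label{gluing}
Let $\rho$ be a rule with body $\phi$ and head $H$, and let $v:\Var(\rho)\to A$ map the pinned variables of $\rho$ into $S$. Then:
\begin{enumerate}
\item[(i)] Each fact of $v(\phi)$ is anchored in $S$.
\item[(ii)] If each fact of $v(\phi)$ has an $h$-copy, then there is $w:\Var(\rho)\to\Ch$ such that $w(H)\in\Ch$, and $w(x)=h(v(x))$ for each $x\in\Var(\phi)$ with $v(x)\in S$.
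\end{enumerate}
\end{lemma}

\begin{proof}
(i) An immortal position in $\phi$ holds a constant or a pinned variable.

(ii) For each atom $P$ of $\phi$ choose an $h$-copy of $v(P)$. This assigns an element of $\Ch$ to each occurrence of a constant or a variable in $\phi$. A constant is assigned itself. If $v(x)\in S$, then every occurrence of $x$ is assigned $h(v(x))$. If $v(x)\notin S$, then $x$ is not pinned, so it has only one occurrence. The assignment is therefore a valuation $w$ of $\Var(\phi)$, and $w(\phi)\subseteq\Ch$. Since $\Ch$ satisfies $\rho$, we get $w(H)\in\Ch$, after a suitable choice of $w(z)$ if $\rho$ is existential.
\end{proof}

\begin{definition}
If $v$ is an $A$-valuation of an existential rule $\phi\Rightarrow\exists z\,H$ and $v(\phi)\subseteq M(A)$, then $v(H)$ is called a \emph{birth fact} of the element $v(z)$.
\end{definition}

An element may have many birth facts, and a constant has none. Each entry of a birth fact of $a$ is $a$ itself, a parent of $a$, or a constant.

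\begin{lemma}[Birth Lemma]\label{birth}
Suppose that for each $a\in S$, every birth fact of $a$ which is anchored in $S$ has an $h$-copy. Then $h$ is a lifting of $S$.
\end{lemma}

\begin{proof}
We show by induction on derivations that each fact of $M(A)$ anchored in $S$ has an $h$-copy. A fact of $\dd$ is its own $h$-copy. So let $v(H)$ be anchored in $S$ and derived by a rule $\rho$ from the earlier facts $v(\phi)$. If $\rho$ is existential and $v(z)\in S$, the assumption of the lemma applies.

Suppose then that $\rho$ is a Datalog rule or that $v(z)\notin S$. By stickiness the pinned variables of $\rho$ occur in immortal positions of $H$, so $v$ maps them into $S$. By Lemma \ref{gluing}(i) and the induction hypothesis, all facts of $v(\phi)$ have $h$-copies. Take $w$ from Lemma \ref{gluing}(ii). Wherever $v(H)$ has an entry from $S$, the atom $H$ has a constant or a variable of $\phi$. Hence $w(H)$ is an $h$-copy of $v(H)$.
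\end{proof}

\section{Proof of the Lifting Lemma}\label{lifting}

Constants have no birth facts. So, by the Birth Lemma, the identity is a lifting of $C$ in every algebra. This proves claim (i) of Lemma \ref{liftinglemma}.

For claim (ii), let $A$ be $n$-acyclic and $k$-liftable, with $k<n$. Its refinement $A'$ is $n$-acyclic by Lemma \ref{refinement}(iii). We show that $A'$ is $(k+1)$-liftable. Let $C\subseteq S\subseteq A'$ and $|S\setminus C|\leq k+1$. By claim (i) we may assume that $S\neq C$.

\topic{Removing a youngest element.} Some $a\in S\setminus C$ is not a parent of any element of $S$. Otherwise, as constants have no parents, we could walk from parent to child inside $S\setminus C$ forever, and would find a cycle of length at most $k+1\leq n$. Fix such an $a$ and put $S^-=S\setminus\{a\}$. Then:
\begin{equation}\tag{$*$}
\text{if $e\in S$ is a parent of an element of $S$, then $e\in S^-$.}
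\end{equation}
The set $\pi(S^-)\subseteq A$ consists of $C$ and at most $k$ other elements, so it has a lifting $g$. Define
$$h(e)=g(\pi(e))\qquad\text{for } e\in S^-.$$
This map is the identity on $C$. By the Birth Lemma, it remains to choose $h(a)$ so that the birth facts of elements of $S$ have $h$-copies whenever they are anchored in $S$.

\topic{Births of the elements of $S^-$.} Let $F$ be a birth fact of an element of $S^-$, anchored in $S$. By $(*)$, the element $a$ does not occur in $F$. So $F$ is anchored in $S^-$, and $\pi(F)$ is anchored in $\pi(S^-)$. By Lemma \ref{refinement}(ii) we have $\pi(F)\in M(A)$, so $\pi(F)$ has a $g$-copy. Wherever $F$ has an entry $e\in S$, this copy has $g(\pi(e))=h(e)$. So it is an $h$-copy of $F$, whatever $h(a)$ is going to be.

\topic{Births of $a$.} If no birth fact of $a$ is anchored in $S$, let $h(a)$ be any constant, and we are done. Otherwise fix one such fact $v(H)$, coming from a rule $\rho$ of the form $\phi\Rightarrow\exists z\,H$ and an $A'$-valuation $v$ with $v(\phi)\subseteq M(A')$ and $v(z)=a$.

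Let $x$ be a pinned variable of $\rho$. It occurs in an immortal position of $H$, so $v(x)$ belongs to $S$ and is a parent of $a$. By $(*)$ we have $v(x)\in S^-$. Thus the Gluing Lemma applies in $A$, to the set $\pi(S^-)$, the map $g$ and the valuation $\pi\circ v$. By its first part the facts of $\pi(v(\phi))\subseteq M(A)$ are anchored in $\pi(S^-)$, so they have $g$-copies. Its second part now gives a valuation $w$ such that $w(H)\in\Ch$ and
\begin{equation}\tag{$**$}
w(x)=g(\pi(v(x)))\quad\text{for each } x\in\Var(\phi)\text{ with }\pi(v(x))\in\pi(S^-).
\end{equation}
Define $h(a)=w(z)$.

We claim that the single fact $w(H)$ is an $h$-copy of \emph{every} birth fact of $a$. By Lemma \ref{refinement}(i), each of them comes from the same rule $\rho$, and has the form $u(H)$ for an $A'$-valuation $u$ with $u(z)=a$ and $\pi(u(\bar y_\rho))=\pi(v(\bar y_\rho))$. Compare $u(H)$ with $w(H)$, position by position.
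\begin{itemize}
\item Where $H$ has a constant, both facts have this constant.
\item Where $H$ has $z$, they have $a$ and $h(a)$, respectively.
\item Where $H$ has a variable $y$ from $\bar y_\rho$, there is nothing to check unless $u(y)\in S$. In that case $u(y)\in S^-$ by $(*)$, because $u(y)$ is a parent of $a$. So $\pi(v(y))=\pi(u(y))$ belongs to $\pi(S^-)$, and $(**)$ gives
$$w(y)=g(\pi(u(y)))=h(u(y)).$$
\end{itemize}
This proves the claim, and so $h$ is a lifting of $S$. The proof of Lemma \ref{liftinglemma}, and with it of Theorems \ref{uniform} and \ref{main}, is complete. \qed

\end{document}
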